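# The Worst-Case Cost of Decentralized Linear Quadratic Regulators Inside Their Stability Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the input matrix and input weight are block-diagonal, the optimal continuous-time decentralized linear quadratic regulator (LQR) on a directed acyclic graph stays stable for every actuator gain $k>\frac12$, just as classical LQR does. Classical LQR also keeps its cost within a factor $\kappa=k^2/(2k-1)$ of optimal. We show that no such size-independent cost guarantee holds in the decentralized case. For a directed path of $N$ agents, we find the exact worst-case cost ratio over all plants and weights. It lies between $\kappa^N$ and $4\kappa^N$. For any directed acyclic graph, we determine the ratio up to factors depending only on $k$, in terms of a weighted count of chains. For every $k\ne1$, exponential growth already occurs with finite-range couplings and uniformly bounded data. Reweighting the Riccati equations, at some loss of nominal performance, makes the ratio at most linear in $N$.

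## 1 Introduction

Vehicle platoons, irrigation channels and production lines are run by many controllers, with information passing mainly in one direction. Their actuators are never perfectly calibrated. A designer needs to know whether a calibration error can destabilize the network, and also how much it can cost.

When the dynamics and the information flow follow a directed acyclic graph (DAG), the optimal state-feedback controller is known explicitly [11, 13]. Kashyap and Lessard [4] proved that, for block-diagonal $B$ and $R$, it has the classical LQR margins [5, 8] at every node. This sets it apart from LQG control, which has none [2]. Their margins do not depend on the graph, but they concern stability only.

Robust stability is known not to imply robust performance in multivariable systems [12]. Classical LQR nevertheless has both. Cost bounds under model error exist for centralized [6] and partially nested [14] problems, for small errors and with plant-dependent constants. Worst-case finite-horizon costs of a fixed centralized gain are studied in [1]. Error amplification along strings is also well documented [7, 9], but there it is already present in the nominal design. We know of no earlier result on the worst-case cost of decentralized LQR inside the margins of [4].

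We determine this cost exactly for directed paths, and up to factors depending only on the perturbation size for all DAGs. On a path, the factor that classical LQR loses once is lost once *per agent*. Thus the stability margin is independent of $N$, while the gain error for which a fixed cost ratio can be guaranteed is of order $1/\sqrt N$.

Sections 2 and 3 recall the classical guarantee and the decentralized controller. Section 4 states and proves the main results. Section 5 gives well-conditioned examples and a redesign, and Section 6 concludes.

## 2 Classical LQR cost guarantees

Consider the plant $\dot x=Ax+Bv$ with cost $\int_0^\infty(x^\top Qx+v^\top Rv)\,dt$. Assume that $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable and $(Q,A)$ is detectable. Let $X$ be the stabilizing Riccati solution, and write $F=-R^{-1}B^\top X=\operatorname{Ric}(A,B,Q,R)$. For any two square-integrable trajectories $(x,v)$ and $(\tilde x,\tilde v)$, differentiating $x^\top X\tilde x$ gives
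$$
\int_0^\infty\!(x^\top Q\tilde x+v^\top R\tilde v)\,dt=x(0)^\top X\tilde x(0)+\int_0^\infty\!(v-Fx)^\top R(\tilde v-F\tilde x)\,dt.\tag{1}
$$

The controller commands $u$ and the plant receives $v=\Delta u$. Fix $0<\delta<1$. We say that $\Delta$ has *size at most $\delta$* if $\Delta$ and $\Delta^{-1}$ are stable, proper and real-rational, and
$$
\|R^{1/2}(I-\Delta^{-1})R^{-1/2}\|_\infty\le\delta .
$$
This is the stability condition of [5] with a quantified slack. A constant gain $k>\frac12$ has size $|1-1/k|$. Throughout, we write
$$
\kappa=\frac1{1-\delta^2},\qquad \rho=\kappa-1=\delta^2\kappa .
$$
When $\delta=|1-1/k|$, we have $\kappa=k^2/(2k-1)$. The next fact is a standard consequence of (1).

**Proposition 1.** *Under $u=Fx$, a perturbation of size at most $\delta$, initially at rest, multiplies the cost by at most $\kappa$.*

*Proof.* The loop is stable [5], and $v-Fx=(I-\Delta^{-1})v$. By (1), the perturbed cost $J$ satisfies $J\le x(0)^\top Xx(0)+\delta^2J$. ∎

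## 3 Decentralized LQR under input perturbations

Let $\mathcal G$ be a DAG on the nodes $1,\dots,N$, listed in topological order. Let $\mathcal D(i)$ and $\mathcal A(i)$ be the descendants and ancestors of $i$, both including $i$. States and inputs are partitioned by node. A block matrix *conforms* to $\mathcal G$ if its $(j,i)$ block vanishes whenever $j\notin\mathcal D(i)$.

An *instance* consists of a conforming $A$, block-diagonal $B$ and $R\succ0$, any $Q\succeq0$, and a block-diagonal covariance $W\succeq0$ for the zero-mean initial state. We assume that each $(A_{ii},B_{ii})$ is stabilizable and that $(Q,A)$ is detectable. Rescaling each input block, we take $R=I$. Vectors and matrices indexed by a subset of nodes are padded with zeros as needed.

Node $i$ sees the states of its ancestors. The optimal controller [10, 11, 13] uses the gains
$$
F_i=\operatorname{Ric}(A_{\mathcal D(i)},B_{\mathcal D(i)},Q_{\mathcal D(i)},R_{\mathcal D(i)})
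$$
and sets $u=\sum_iF_i\xi_i$, where $\xi_i$ is supported on $\mathcal D(i)$. The blocks of $\xi_i$ at strict descendants of $i$ are controller states. They start at zero and follow the corresponding rows of $\dot\xi_i=(A+BF_i)\xi_i$. The remaining blocks are determined by $x=\sum_i\xi_i$.

Let $w=v-u$ be the actuator error. Since $B$ is block-diagonal, differentiating $x=\sum_i\xi_i$ yields
$$
\dot\xi_i=(A+BF_i)\xi_i+Bw_i,\qquad \xi_i(0)=x_i(0),\qquad v=\sum_i(F_i\xi_i+w_i).\tag{2}
$$

**Proposition 2** (Kashyap and Lessard [4]). *The loop is well-posed and internally stable for every block-diagonal $\Delta$ of size at most $\delta<1$.*

Indeed, the map $w\mapsto v$ in (2) is stable and block lower triangular. By (1), its diagonal blocks have $\mathcal H_\infty$ norm at most one. The small gain theorem then applies one node at a time.

With $\Delta$ initially at rest, define
$$
J(\Delta)=\mathbb E\int_0^\infty(x^\top Qx+v^\top v)\,dt .
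$$
This is also the steady-state cost under white process noise of intensity $W$. We charge the applied input, so $J(I)$ is also the optimal cost for a designer who knows that $\Delta=kI$. Charging $u$ instead would change $J(kI)$ by a factor of at most $\max(k^2,k^{-2})$. Our object of study is
$$
\Gamma_{\mathcal G}(\delta)=\sup\frac{J(\Delta)}{J(I)},\tag{3}
$$
where the supremum is over all instances on $\mathcal G$ with $J(I)>0$ and all block-diagonal $\Delta$ of size at most $\delta$.

## 4 Main results

Write $\Gamma_N$ for (3) on the path $1\to2\to\dots\to N$. Define the positive decreasing sequence
$$
\lambda_0=1-\delta,\qquad \lambda_{n+1}=\lambda_n\Bigl(1-\frac{\delta^2}{1-\lambda_n}\Bigr).\tag{4}
$$
In particular, $\lambda_1=(1-\delta)^2$.

**Theorem 3.** *For all $N\ge1$ and $0<\delta<1$,*
$$
\Gamma_N(\delta)=\begin{cases}\dfrac1{1-N\delta^2}&\text{if }N\delta\le1,\\[2ex] 1+\delta^2\displaystyle\max_{1\le n<N}\frac{N-n}{\lambda_n}&\text{if }N\delta>1.\end{cases}
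$$
*Moreover, $\kappa^N\le\Gamma_N(\delta)\le(1+\delta)^2\kappa^N$.*

A *chain* is a set of nodes, possibly empty, that is totally ordered by ancestry. For a set of nodes $S$, define
$$
Z(S)=\sum_{\text{chains }c\subseteq S}\rho^{|c|},\qquad Z_{\mathcal G}=\max_iZ(\mathcal D(i)).
$$

**Theorem 4.** *For every DAG $\mathcal G$ and $0<\delta<1$,*
$$
1+\delta^2(1-\delta^2)Z_{\mathcal G}\le\Gamma_{\mathcal G}(\delta)\le25\,Z_{\mathcal G}.
$$
*Furthermore, fix either $k=1/(1+\delta)$ or $k=1/(1-\delta)$. The supremum (3) is unchanged if we require that $\Delta=kI$, that $Q\succ0$, and that each node have one input and at most three states.*

**Remark 5.** For fixed $\delta$, the worst-case ratio has order $N$ on an outward star, $N^{1+\log_2\kappa}$ on a complete outward binary tree, and $\kappa^N$ on a path. By the last part of Theorem 4, one constant gain error shared by all agents is as harmful as independent dynamic perturbations.

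We first show that (3) equals the value of a geometric problem with no dynamics. We then solve that problem for paths and estimate it for general graphs.

### 4.1 An equivalent geometric problem

**Definition 6.** A *configuration* rooted at $r$ consists of a vector $z_0\ne0$, orthonormal vectors $f_i$, and vectors $t_i$ in a real Hilbert space, indexed by $i\in\mathcal D(r)$, such that
$$
\|t_i\|\le1,\qquad\langle t_i,z_0\rangle=0,\qquad\langle t_i,f_j\rangle=0\ \text{ for }j\notin\mathcal D(i).
$$
Its *response* is the solution $z$ of
$$
z=z_0+\delta\sum_i\langle z,f_i\rangle\,t_i,\tag{5}
$$
and its *gain* is $\|z\|^2/\|z_0\|^2$.

Pairing (5) with the $f_j$ gives a triangular system with nonzero diagonal. Hence (5) has exactly one solution for every $z_0$.

**Lemma 7.** *$\Gamma_{\mathcal G}(\delta)$ is at most the supremum of the gains of configurations.*

*Proof.* Both costs in (3) are linear in $W$, so it suffices to treat a deterministic $x(0)$ supported at one node $r$. The signals $\xi_i$ and $w_i$ then vanish for $i\notin\mathcal D(r)$.

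Let $z=(Q^{1/2}x,v)\in L_2$, and let $z_0$ be the same signal when $\Delta=I$. The perturbed and nominal costs are $\|z\|^2$ and $\|z_0\|^2$. Let $\tilde\xi_i$ solve (2) with the actual $w_i$ and zero initial state, and put
$$
y_i=(Q^{1/2}\tilde\xi_i,\ F_i\tilde\xi_i+w_i).
$$
Then $z=z_0+\sum_iy_i$, and the $y_i$ have three properties.

- Identity (1) on $\mathcal D(i)$ gives $\|y_i\|=\|w_i\|\le\delta\|v_i\|$.
- Identity (1) on $\mathcal D(r)$ gives $\langle y_i,z_0\rangle=0$, because one trajectory starts at zero and the other follows $F_r$.
- The input part of $y_i$ is supported on $\mathcal D(i)$.

Let $f_i$ be the signal $v_i/\|v_i\|$ placed in input channel $i$, and let $t_i=y_i/(\delta\|v_i\|)$. If $v_i=0$, take any unit signal in that channel and $t_i=0$. Then $\langle z,f_i\rangle=\|v_i\|$, so (5) holds. If $z_0=0$, uniqueness gives $z=0$. Otherwise we have a configuration whose gain is the cost ratio. ∎

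For the converse we choose a feedback first and then a cost that makes it optimal, as in inverse optimal control [3]. The next lemma certifies optimality.

**Lemma 8.** *Suppose that $F$ conforms to $\mathcal G$, that $\bar A=A+BF$ is block-diagonal and Hurwitz, and that a symmetric $X$ satisfies*
$$
\bar A^\top X+X\bar A+Q+F^\top F=0,\qquad (F+B^\top X)_{ji}=0\ \text{ for all }j\in\mathcal D(i).
$$
*Then the optimal decentralized controller commands $u=Fx$, whatever input is applied to the plant.*

*Proof.* Let $\dot x=\bar Ax$ start from a state supported at node $i$. The state remains supported there. Let $(x+d,\,Fx+e)$ be the trajectory generated by $F_i$ from the same state.

Then $\dot d=\bar Ad+B(e-Fd)$ and $d(0)=0$. The signal $e-Fd$ is supported on $\mathcal D(i)$, where $B^\top Xx$ agrees with $-Fx$. Therefore
$$
\tfrac{d}{dt}(x^\top Xd)=-x^\top(Q+F^\top F)d-(Fx)^\top(e-Fd)=-x^\top Qd-(Fx)^\top e .
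$$
This integrates to zero, so the cost of $F_i$ exceeds that of $F$ by $\int(d^\top Qd+e^\top e)\,dt$. Since $F_i$ is optimal on $\mathcal D(i)$, we get $e=0$.

Thus $F_i$ and $F$ agree on states supported at node $i$. By (2), $\xi_i$ stays supported at node $i$ for every $w_i$. Hence $\xi_i=x_i$ and $u=Fx$. ∎

**Lemma 9.** *Let $|1-1/k|=\delta$, and consider a configuration with gain $\gamma$. For every $\gamma'<\gamma$, there is an instance with $J(kI)>\gamma'J(I)$ and $J(I)>0$. It has $Q\succ0$, and each node has one input and at most three states.*

*Proof.* Normalize $\|z_0\|=1$, write $\bar\delta=1-1/k$, and fix $0<\sigma<1$. Define
$$
M_{ji}=\sigma\operatorname{sgn}(\bar\delta)\langle t_i,f_j\rangle,\qquad a_j=\sigma\langle z_0,f_j\rangle,\qquad G_{ij}=\sigma^2\langle t_i,t_j\rangle\quad(i\ne j).
$$
Set these entries to zero if an index lies outside $\mathcal D(r)$, and put $G_{ii}=1$ for all $i$. For $q\in\mathbb R^N$ and $\theta\in\mathbb R$, Bessel's inequality applied to $\operatorname{sgn}(\bar\delta)\sum_iq_it_i+\theta z_0$ gives
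$$
q^\top Gq+\theta^2-|Mq+a\theta|^2\ge(1-\sigma^2)(|q|^2+\theta^2).\tag{6}
$$

*The plant.* Node $i$ has scalar states $q_i,\nu_i$, and node $r$ has an extra state $\theta$. For positive $p_0,\dots,p_N$ and $P=\operatorname{diag}(p_1,\dots,p_N)$, set
$$
\dot q=P\nu,\qquad\dot\nu=v-Mq-a\theta,\qquad\dot\theta=-p_0\theta,
$$
$$
Fx=Mq+a\theta-q-\nu .
$$
Both $A$ and $F$ conform to $\mathcal G$. Under $v=Fx$ we have $\dot\nu=-q-\nu$, so $A+BF$ is block-diagonal and Hurwitz. In particular, each node is stabilizable.

*The cost.* Let $U$ be the strictly upper triangular part of $G$. Put $H=I-M+U$ and $Y_{ij}=G_{ij}/p_{\min(i,j)}$, and define
$$
x^\top Xx=q^\top Yq+2\nu^\top(Hq-a\theta)+|\nu|^2+\frac{\theta^2}{2p_0}.
$$
Then $(F+B^\top X)x=Uq$, which gives the last condition of Lemma 8. Define $Q$ by the Lyapunov equation in that lemma. Expanding $-\frac d{dt}(x^\top Xx)-|Fx|^2$ gives
$$
x^\top Qx=q^\top Gq+\theta^2-|Mq+a\theta|^2+|\nu|^2-2\nu^\top(Lq+HP\nu+p_0a\theta).\tag{7}
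$$
Here $L=PY-I-U$ is strictly lower triangular, with $L_{ij}=G_{ij}p_i/p_j$ for $i>j$.

Take $p_i=\varepsilon^i$ for $i\ge1$, and $p_0\le\varepsilon$. The last term of (7) is then $O(\varepsilon)|x|^2$. By (6), we can fix $\varepsilon$ so that $Q\succ0$ for all $p_0\le\varepsilon$. Lemma 8 shows that the optimal controller is $u=Fx$.

*The ratio.* Give $\theta(0)$ variance $2p_0$, and start all other states at zero. Nominally $q=\nu=0$ and the running cost is $\theta^2$, so $J(I)=1$. Under $v=kFx$,
$$
\dot q=P\nu,\qquad\dot\nu=(k-1)(Mq+a\theta)-k(q+\nu).\tag{8}
$$
As a system with input $\theta$, (8) does not depend on $p_0$. It is stable, being block triangular with diagonal characteristic polynomials $s^2+ks+kp_i(1-\bar\delta M_{ii})$.

By Parseval's theorem, $J(kI)$ is the average of the running cost of the frequency response against the probability density $p_0/(\pi(\omega^2+p_0^2))$. That response is bounded and continuous, and $Q$ depends on $p_0$ only through an $O(p_0)$ term. As $p_0\to0$, $J(kI)$ therefore tends to the running cost at the equilibrium of (8) with $\theta=1$. There,
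$$
\nu=0,\qquad v=Mq+a,\qquad q=\bar\delta(I-\bar\delta M)^{-1}a .
$$
By (7), the limit is $1+q^\top Gq$, which is at least $1+\sigma^2\|\sum_iq_it_i\|^2$.

Finally let $\sigma\to1$. Comparing with (5) shows that $q_i\to\bar\delta\langle z,f_i\rangle$ for $i\in\mathcal D(r)$. The lower bound thus tends to $1+\|z-z_0\|^2=\gamma$. ∎

Lemmas 7 and 9 show that $\Gamma_{\mathcal G}(\delta)$ *equals* the supremum of the gains of configurations. They also prove the last assertion of Theorem 4. Our upper bounds use the following dual description.

**Lemma 10.** *For every configuration rooted at $r$, there are nonnegative numbers $h,\eta_\circ,\eta_i,g_i$, for $i\in\mathcal D(r)$, with $\eta_\circ^2+\sum_i\eta_i^2=1$ and the following property. If $s_i=(\eta_\circ^2+\sum_{j\in\mathcal D(i)}g_j^2)^{1/2}$, then*
$$
\text{gain}=s_r^2-h^2,\qquad g_i\le\eta_i+\delta\min(h,s_i).\tag{9}
$$

*Proof.* Normalize $\|z_0\|=1$, and write (5) as $(I-E)z=z_0$. Let $g=(I-E^*)^{-1}z/\|z\|$. Then
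$$
g=\frac z{\|z\|}+\delta\sum_i\langle g,t_i\rangle f_i,\qquad\langle g,z_0\rangle=\|z\|.
$$
Put $\eta_i=|\langle z,f_i\rangle|/\|z\|$ and $g_i=|\langle g,f_i\rangle|$. The vectors $g$ and $z/\|z\|$ have the same component orthogonal to all the $f_i$. Let $\eta_\circ$ be its norm, and let $h$ be the distance from $g$ to the span of $z_0$.

Then $s_r^2=\|g\|^2=\|z\|^2+h^2$. The two orthogonality conditions on $t_i$ give $|\langle g,t_i\rangle|\le h$ and $|\langle g,t_i\rangle|\le s_i$, which proves (9). ∎

We will repeatedly use the Cauchy–Schwarz inequality in the form
$$
(\eta+\delta c)^2\le\frac{\eta^2}{\lambda}+\frac{\delta^2c^2}{1-\lambda},\qquad0<\lambda<1.\tag{10}
$$

### 4.2 Proof of Theorem 3

We may assume that the root is node 1, by adjoining new orthonormal vectors $f_i$ with $t_i=0$ for $i<r$.

**The case $N\delta\le1$.** By (5),
$$
\|z\|^2=\|z_0\|^2+\|z-z_0\|^2\le\|z_0\|^2+N\delta^2\|z\|^2,
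$$
which is the upper bound. For equality, use the standard basis of $\mathbb R^{N+1}$. Let every $t_i$ equal $t=N\delta f_N+\sqrt{1-N^2\delta^2}\,f_{N+1}$. Put $z=f_1+\dots+f_N$ and $z_0=z-N\delta t$. Then $z_0\perp t$, equation (5) holds, and $\|z_0\|^2=N(1-N\delta^2)$.

**The case $N\delta>1$: upper bound.** Choose $n$ maximizing $(N-n)/\lambda_n$ over $0\le n\le N$. Since $N\delta>1$, the value at $1$ exceeds the value at $0$. Hence $1\le n<N$. Put
$$
K=N-n,\qquad\gamma=1+K\delta^2/\lambda_n .
$$
By (4), comparison with $n+1$ gives $K\delta^2\le1-\lambda_n$. Comparison with $n-1$ gives $K\delta^2\lambda_{n-1}/(1-\lambda_{n-1})\ge\lambda_n$. Equivalently,
$$
\gamma\lambda_n\le1\le\gamma\lambda_{n-1}.\tag{11}
$$

Apply Lemma 10. Put $c_i=\min(h,s_i)$, $s_{N+1}=\eta_\circ$ and $T_i=\eta_\circ^2+\sum_{j\ge i}\eta_j^2$. We claim that
$$
\lambda_m s_{N+1-m}^2\le T_{N+1-m}\qquad(0\le m\le N).
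$$
This is clear for $m=0$. Assume it for some $m<N$, and let $i=N-m$. By (9), (10) and (4), we have $\lambda_mg_i^2\le\eta_i^2+(\lambda_m-\lambda_{m+1})c_i^2$. Adding the induction hypothesis gives
$$
\lambda_m(s_i^2-c_i^2)+\lambda_{m+1}c_i^2\le T_i.\tag{12}
$$
Since $c_i\le s_i$ and $\lambda_{m+1}\le\lambda_m$, the claim follows for $m+1$.

Now take $m=n-1$ in (12), multiply by $\gamma$, and use (11) and $c_{K+1}\le h$. This gives
$$
s_{K+1}^2\le\gamma T_{K+1}+(1-\gamma\lambda_n)h^2.
$$
For each $i\le K$, inequality (10) with $\lambda=1/\gamma$ gives
$$
g_i^2\le\gamma\eta_i^2+\gamma\lambda_nh^2/K.
$$
Summing these $K+1$ inequalities yields $s_1^2\le\gamma+h^2$. By (9), the gain is at most $\gamma$.

**The case $N\delta>1$: lower bound.** Use the standard basis of $\mathbb R^N$. For $m=1,\dots,n$, we construct unit vectors $t_i\in\operatorname{span}(f_i,\dots,f_N)$ for $i>N-m$, and a nonzero $\zeta$ supported on the last $m$ coordinates, such that
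$$
e:=\zeta-\delta\sum_{i>N-m}\zeta_it_i\qquad\text{satisfies}\qquad\|e\|^2=\lambda_m\|\zeta\|^2.
$$
For $m=1$, take $\zeta=t_N=f_N$.

To pass from $m$ to $m+1$, let $i=N-m$ and $\tau=\delta/(1-\lambda_m)<1$. Scale $\zeta$ so that $\|e\|^2=1-\tau^2$, and set $t_i=\tau f_i+e$ and $\zeta'=\tau f_i+\zeta$. Then
$$
e'=(1-\delta\tau)t_i,\qquad\|\zeta'\|^2=\tau^2+\frac{1-\tau^2}{\lambda_m}=\frac{1-\delta\tau}{\lambda_m}.
$$
Thus $\|e'\|^2/\|\zeta'\|^2=\lambda_m(1-\delta\tau)=\lambda_{m+1}$, as required.

At $m=n$, scale so that $\|e\|=K\delta$. Put $t_1=\dots=t_K=e/\|e\|$ and $z_0=f_1+\dots+f_K$. This is a configuration with response $z_0+\zeta$ and gain $1+K\delta^2/\lambda_n=\gamma$.

**The estimate $\Gamma_N\ge\kappa^N$.** For $N\delta\le1$, this is Bernoulli's inequality. For the other case, define
$$
b_N=\max\{1+K\delta^2/\lambda_n:\ K,n\ge0,\ K+n=N\}.
$$
Then $b_0=1$, and $b_N=\Gamma_N$ when $N\delta>1$. It suffices to show that $b_{N+1}\ge\kappa b_N$ for all $N\ge0$.

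Let $(K,n)$ attain $b=b_N$. If $\lambda_n\le1/(\kappa b)$, increasing $K$ by one gives at least $b+\delta^2\kappa b=\kappa b$. Otherwise (4) gives $\lambda_{n+1}/\lambda_n\le(b-1)/(\kappa b-1)$, and increasing $n$ by one gives at least $\kappa b$.

**The estimate $\Gamma_N\le(1+\delta)^2\kappa^N$.** We have $\Gamma_1=\kappa$. If $N\ge2$ and $N\delta\le1$, then $\delta\le\frac12$ and $\Gamma_N\le1/(1-\delta)\le(1+\delta)^2$.

Suppose that $N\delta>1$, and let $\phi(\lambda)=\lambda-1-\ln\lambda$. From $\ln y\le y-1$, we get
$$
\ln\gamma\le K\delta^2+\phi(\lambda_n).
$$
Put $x_m=\delta^2/(1-\lambda_m)$ and $\psi(x)=-x-\ln(1-x)$. For $m\ge1$, we have $x_m\le\delta/(2-\delta)$ and $x_m-\delta^2=\lambda_m-\lambda_{m+1}$. Convexity of $\psi$ gives
$$
\phi(\lambda_{m+1})-\phi(\lambda_m)=\ln\kappa+\psi(x_m)-\psi(\delta^2)\le\ln\kappa+\frac{\delta(\lambda_m-\lambda_{m+1})}{2(1-\delta)}.
$$
Hence $\phi(\lambda_n)\le\phi(\lambda_1)+(n-1)\ln\kappa+\delta(1-\delta)/2$. Also,
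$$
\phi(\lambda_1)=\delta^2-2\delta+2\ln\kappa+2\ln(1+\delta),\qquad K\delta^2\le\delta^2+(K-1)\ln\kappa.
$$
Together these give $\ln\gamma\le N\ln\kappa+2\ln(1+\delta)-\frac32\delta(1-\delta)$. ∎

### 4.3 Proof of Theorem 4

Only the two bounds remain. Let $Z_i=Z(\mathcal D(i)\setminus\{i\})$, so that $Z_{\mathcal G}=\kappa\max_iZ_i$. Sorting chains by their first node gives
$$
Z_i=1+\rho\sum_{j\in\mathcal D(i)\setminus\{i\}}Z_j.\tag{13}
$$

**Lower bound.** Choose $r$ maximizing $Z_r$, and let $f_\circ$ be a unit vector orthogonal to the $f_i$. Put $\alpha_r=0$ and $\alpha_j=\sqrt{\rho Z_j}$ for $j\ne r$. Define
$$
y_i=f_\circ+\sum_{j\in\mathcal D(i)}\alpha_jf_j,\qquad t_i=\frac{y_i}{\|y_i\|},\qquad z_0=f_r.\tag{14}
$$
This is a configuration, and $\langle z,f_r\rangle=1$. By (13), $\|y_r\|^2=Z_r$, and $\delta\|y_i\|=\alpha_i$ for $i\ne r$. Also $\langle t_i,y_r\rangle=\|y_i\|$.

Pair (5) with $y_r$. The terms $\alpha_i\langle z,f_i\rangle$ appear on both sides and cancel, leaving
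$$
\langle z,f_\circ\rangle=\delta\sqrt{Z_r}.\tag{15}
$$
The gain is therefore at least $1+\delta^2Z_r=1+\delta^2(1-\delta^2)Z_{\mathcal G}$.

**Upper bound.** Apply Lemma 10 to any configuration. Put
$$
\tilde s_i=(s_i^2-g_i^2)^{1/2},\qquad\hat\eta_i=\frac{\eta_i}{1-\delta},\qquad C=\max_{i\in\mathcal D(r)}\frac{\tilde s_i^2}{Z_i}.
$$
The function $g\mapsto g-\delta(g^2+\tilde s_j^2)^{1/2}$ vanishes at $\sqrt\rho\,\tilde s_j$ and has slope at least $1-\delta$. So (9) implies $g_j\le\sqrt\rho\,\tilde s_j+\hat\eta_j$, and hence
$$
g_j^2\le\rho\tilde s_j^2+d_j,\qquad d_j:=2\hat\eta_j\sqrt{\rho CZ_j}+\hat\eta_j^2 .
$$

Let $i$ attain $C$, let $S=\mathcal D(i)\setminus\{i\}$, and let $Y_j=Z((S\cap\mathcal A(j))\setminus\{j\})$. Substitute the last inequality repeatedly into $\tilde s_i^2=\eta_\circ^2+\sum_{j\in S}g_j^2$. Each substitution extends a chain by one node and contributes a factor $\rho$. Thus
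$$
CZ_i=\tilde s_i^2\le\eta_\circ^2Z_i+\sum_{j\in S}Y_jd_j.\tag{16}
$$

Counting the chains in $S$ whose nodes are all comparable with $j$ gives $\kappa Y_jZ_j\le Z_i$. Sorting chains by their last node gives $\rho\sum_jY_j\le Z_i$. Consequently,
$$
Y_j\le Z_i/\kappa,\qquad\sum_j\rho Y_j^2Z_j\le Z_i^2/\kappa .
$$
Put $\mu^2=1/(\kappa(1-\delta)^2)=(1+\delta)^2\kappa$, so that $\mu\ge1$. Applying Cauchy–Schwarz in (16) gives
$$
C\le\eta_\circ^2+\mu^2\sum_j\eta_j^2+2\mu\sqrt C\le\mu^2+2\mu\sqrt C .
$$
Hence $C\le(1+\sqrt2)^2\mu^2\le24\kappa$.

Finally, (9) and (10) with $\lambda=1-\delta^2$ give $g_r^2-h^2\le\kappa$. The gain is therefore
$$
\tilde s_r^2+g_r^2-h^2\le24\kappa Z_r+\kappa\le25Z_{\mathcal G}.\qquad∎
$$

We can now identify the perturbation sizes for which a fixed cost ratio is guaranteed.

**Corollary 11.** *Let $n_{\mathcal G}=\max_i|\mathcal D(i)|$. For every DAG,*
$$
1+n_{\mathcal G}\delta^2\le\Gamma_{\mathcal G}(\delta)\le(1+\delta)^2\kappa^{n_{\mathcal G}}.
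$$
*For fixed $c>1$, the supremum of the $\delta$ with $\Gamma_{\mathcal G}(\delta)\le c$ is therefore $\Theta(n_{\mathcal G}^{-1/2})$. On paths it equals $(1+o(1))\sqrt{(\ln c)/N}$ as $N\to\infty$.*

*Proof.* For the lower bound, choose a root with $n_{\mathcal G}$ descendants, and take $t_i=f_\circ$ and $z_0=\sum_if_i$. For the upper bound, a configuration rooted at $r$ is also one for the path that visits $\mathcal D(r)$ in topological order, so Theorem 3 applies. That theorem also gives $\Gamma_N(t/\sqrt N)\to e^{t^2}$ for each $t>0$. The last claim follows because $\Gamma_N$ is nondecreasing in $\delta$. ∎

## 5 Discussion

Doubling every actuator gain raises the cost of classical LQR by at most a factor $4/3$. On a path of 50 agents, it can raise the decentralized cost by a factor above $10^6$. The instances of Lemma 9 use about $N$ time scales, so one might suspect that the growth comes from increasingly ill-conditioned data. The next two examples rule this out.

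**A scalar example.** Let $S$ be the $N\times N$ lower shift matrix and $e_N$ the last coordinate vector. On the path, take $B=R=W=I$ and
$$
A=9I+3S,\qquad Q=10I+3(S+S^\top)+9e_Ne_N^\top .
$$
Then $4I\preceq Q\preceq25I$. Lemma 8 applies with $F=-19I-3S$ and $X=19I+3(S+S^\top)$. The optimal closed loop is $\dot x=-10x$, and $J(I)=19N$.

At $k=0.52$, the loop becomes $\dot x=(-0.88I+1.44S)x$. A unit initial state at node 1 produces
$$
x_N(t)=\frac{(1.44t)^{N-1}}{(N-1)!}\,e^{-0.88t}.
$$
Integrating $4x_N^2$ and using $\binom{2N-2}{N-1}\ge4^{N-1}/(2N-1)$ gives $J(kI)\ge(18/11)^{2N-2}/N$.

**Arbitrarily small gain errors.** With periodic data, we can reach any $k\neq1$ and nearly the full exponent.

**Proposition 12.** *Fix $k>\frac12$ with $k\ne1$, and fix $1<\kappa'<k^2/(2k-1)$. There are instances on arbitrarily long paths, with $R=W=I$ and with two states and one input per node, such that*
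$$
J(I)=O(N),\qquad J(kI)=\Omega\bigl((\kappa')^N\bigr).
$$
*Their optimal controllers are static gains $F$. The bandwidths of $A,Q,F$ and the norms of $A,B,Q,Q^{-1},F$ are bounded independently of $N$. All constants may depend on $k$ and $\kappa'$.*

*Proof.* Let $\delta=|1-1/k|$, and choose $n$ with $\delta^2\kappa^{n-1}>(\kappa')^n$. Take the configuration (14) on an $n$-node path, and rename $f_\circ$ as $f_{n+1}$. Its vectors $t_1,\dots,t_n$ lie in $\operatorname{span}(f_2,\dots,f_{n+1})$.

For $N=mn+1$, define $t_{bn+\ell}$ by shifting the indices in $t_\ell$ by $bn$, for $0\le b<m$ and $1\le\ell\le n$. Put $t_N=0$. Build the plant and cost of Lemma 9 from these vectors, omitting $a$ and $\theta$. Use the periodic rates $p_{bn+\ell}=\varepsilon^\ell$ and $p_N=\varepsilon$.

Vectors from different periods are orthogonal, so $G$ is block-diagonal. Hence $L$ and $HP$ are banded with entries $O(\varepsilon)$, uniformly in $m$. By (6) and (7), for each $\sigma$ there is an $\varepsilon$ independent of $m$ such that $Q\succeq\frac12(1-\sigma^2)I$. Lemma 8 applies, and the stated bounds on the data follow. The nominal closed loop consists of at most $n$ distinct Hurwitz blocks, so $J(I)=O(N)$.

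In (8), each period passes $q_{bn+1}$ to $q_{(b+1)n+1}$ through the same stable transfer function $\Phi$. The value $\Phi(0)$ does not depend on $\varepsilon$. By (15), it tends to $\delta\kappa^{(n-1)/2}$ as $\sigma\to1$. Fix $\sigma$ so that $|\Phi(0)|^2>(\kappa')^n$, and then fix $\varepsilon$. By continuity, $|\Phi(j\omega)|^2\ge(\kappa')^n$ on an interval around zero that does not depend on $m$.

The response to the initial state $\nu_1(0)=1$ has
$$
\hat q_N(s)=\frac{p_1\,\Phi(s)^m}{s^2+ks+kp_1}.
$$
Parseval's theorem on that interval gives $\int q_N^2\,dt=\Omega((\kappa')^{mn})$. The lower bound on $Q$ completes the proof. ∎

**A redesign.** The information structure does not force exponential growth. It is enough for each agent to discount its own effort in its own Riccati equation.

**Proposition 13.** *Let $\beta=\max(1,4\rho\,n_{\mathcal G})$. In the Riccati equation defining $F_i$, replace the weight $R_i$ of node $i$ by $R_i/\beta$, leaving the other weights unchanged. For every instance and every block-diagonal $\Delta$ of size at most $\delta$, the resulting loop is stable. Its cost, measured with the original weights, is at most*
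$$
\Bigl(\kappa\beta+\frac4{(1-\delta)^2}\Bigr)J(I),
$$
*where $J(I)$ is the optimal nominal cost.*

*Proof.* Equation (2) holds with the new gains. Split $(Q^{1/2}\xi_i,\,F_i\xi_i+w_i)$ as $o_i+y_i$, where $o_i$ is its part in input channel $i$. Identity (1) for the modified weights gives
$$
\|o_i\|^2+\beta\|y_i\|^2=\beta V_i+\|w_i\|^2,\tag{17}
$$
where $V_i$ is the modified optimal cost from $x_i(0)$. The diagonal blocks of $w\mapsto v$ therefore still have norm at most one. Stability follows as in Proposition 2.

It suffices to treat $x(0)$ supported at one node $r$, with original optimal cost $J_0$. Then $V_r\le J_0$, all other $V_i$ vanish, and only nodes in $\mathcal D(r)$ are active. Let $y=\sum_iy_i$, and let $\alpha_i$ be the norm of its part in input channel $i$. Then $\|v_i\|\le\alpha_i+\|o_i\|$ and $\alpha_r=0$.

Since $\|w_i\|\le\delta\|v_i\|$, equation (17) gives $\|v_r\|^2\le\kappa\beta J_0$ and $\|y_r\|^2\le J_0$. For $i\ne r$, it gives
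$$
\|v_i\|\le\frac{\alpha_i}{1-\delta},\qquad\beta\|y_i\|^2\le\delta^2(\alpha_i+\|o_i\|)^2-\|o_i\|^2\le\rho\alpha_i^2 .
$$
Hence $\|y\|\le\sqrt{J_0}+\sqrt{\rho\,n_{\mathcal G}/\beta}\,\|y\|$, and so $\|y\|^2\le4J_0$. The total cost is at most $\|v_r\|^2+\|y\|^2/(1-\delta)^2$, which proves the bound. ∎

This redesign requires a bound on $\delta$, and it may increase the nominal cost by a factor of up to $\beta$.

## 6 Conclusion

We determined how far the stability margins of [4] extend to the quadratic cost, under the same block-diagonal assumptions. On a directed path, the worst-case cost ratio has an exact formula and is within a factor $(1+\delta)^2$ of the $N$th power of the classical ratio. On a general DAG, it is governed by a weighted count of chains. In the extremal examples the optimal controller is static, so the loss is not caused by the controller's internal predictions.

For fixed $\delta$, a reweighted controller achieves a ratio at most linear in $N$. We have not determined the smallest ratio achievable by an arbitrary decentralized controller.
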